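# The Power and Limits of Implicit Updates in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by using full losses instead of their linearizations when two online learners play a convex-concave game. Our main result is a lower bound. In $G$-Lipschitz games on sets of diameter $D$, every randomized algorithm has worst-case duality gap $\Omega(GD/\sqrt T)$ after $T$ rounds, even if it sees the entire loss function of both players in each round. Dimension $O(T^3)$ suffices. Hence, proximal steps and exact best responses cannot improve on subgradient descent for this class, although they do for finite sums and for bilinear couplings. More generally, suppose that the interaction between the players has modulus $\omega$ and that each player makes $k\in[1,\infty]$ subgradient queries per round. Then the dimension-free minimax rate is
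$$\Theta\left(\min\left\{\omega\left(\frac{D^2}{T}\right),\frac{GD}{\sqrt T}\right\}+\frac{GD}{\sqrt{kT}}\right).$$
It is attained by an optimistic form of generalized implicit Follow-The-Regularized-Leader (FTRL) that is uncoupled and does not know $\omega$.

## 1 Introduction

In online convex optimization, a learner picks a point $x_t$, is shown a convex function $\ell_t$, and tries to keep small its *regret* against the best fixed point. Most algorithms use only one subgradient of $\ell_t$. *Implicit* algorithms use the whole function, usually through a proximal step. Chen and Orabona (2023) placed both options, and those in between, in a single framework called generalized implicit FTRL.

An adversary can make implicit updates useless by playing linear losses. They are known to help when the losses change slowly: the regret is then bounded by the temporal variability, with no smoothness assumption (Campolongo and Orabona, 2020; Chen and Orabona, 2023).

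The main source of slowly changing losses is a game, where the loss of each player moves only as fast as the opponent does. In smooth zero-sum games, this observation improves the convergence rate from $1/\sqrt T$ to $1/T$. Since implicit updates need no smoothness, one may hope that they accelerate nonsmooth games too.

Related problems support this hope. Proximal oracles reduce the complexity from $1/\epsilon^2$ to $1/\epsilon$ for nonsmooth finite sums and for nonsmooth games with bilinear coupling. The classical lower bounds do not rule it out either. They hide affine functions inside a maximum, and one look at the full loss reveals all of them. Moreover, a maximum of convex-concave functions is in general not convex-concave.

In this paper, we settle the question. We construct a Lipschitz convex-concave game in which an entire loss function reveals, on average, only a constant number of new coordinates. It shows that *full losses give no worst-case advantage in Lipschitz games* (Theorem 6.1). The same construction, together with a matching algorithm (Theorem 4.1), identifies what implicit updates do buy. They remove the nonsmoothness that each player faces on its own, and none of the nonsmoothness of the interaction. Table 1 lists some cases.

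**Table 1.** Minimax duality gap for $G$-Lipschitz games, up to universal constants. The modulus $\omega$ is defined in (2).

| Coupling | One subgradient per round | Full losses [This work] |
|---|---|---|
| Smooth, $\omega(r)=Lr$ | $GD/\sqrt T$ | $\min\{LD^2/T,\ GD/\sqrt T\}$ |
| Hölder, $\omega(r)=Lr^{\alpha}$ | $GD/\sqrt T$ | $\min\{L(D^2/T)^{\alpha},\ GD/\sqrt T\}$ |
| No assumption | $GD/\sqrt T$ | $GD/\sqrt T$ |

**Related Work.** The rate $1/\sqrt T$ for first-order oracles is due to Nemirovski and Yudin (1983). With proximal oracles or unlimited local computation, lower bounds of order $1/\epsilon$ are known for nonsmooth sums (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). For bilinear couplings, the rate $1/T$ is achievable (Chambolle and Pock, 2011), and Ouyang and Xu (2021) and Zhang, Hong, and Zhang (2022) prove lower bounds for deterministic or span-restricted methods. We are not aware of an earlier $\Omega(1/\epsilon^2)$ bound for Lipschitz games with full losses.

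Our construction borrows two ideas. One is the game of naming the larger number, a known obstruction for minimax theorems and for double oracle methods (Hanneke, Livni, and Moran, 2021; Zhang and Sandholm, 2024). The other is the use of increasing offsets to hide coordinates (Nemirovski, 1994).

Fast rates in smooth games come from Mirror-Prox (Nemirovski, 2004) and optimism (Rakhlin and Sridharan, 2013). See Tsuchiya, Luo, and Ito (2026) and Abbadi, Laraki, and Mertikopoulos (2026) for recent results on finite games. Our upper bound combines known ideas. Full losses were used as optimistic hints by Chen et al. (2024). Our update is an implicit version of the golden ratio algorithm (Malitsky, 2020) with averaging weight $1/2$ (Alacaoglu, Böhm, and Malitsky, 2023). We control the movement of the players through the nonnegativity of the sum of their regrets, as in Anagnostides et al. (2022).

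## 2 Definitions and Basic Tools

Norms are Euclidean unless marked otherwise. The sets $X,Y\subset\mathbb R^d$ are non-empty, compact, convex, and of diameter at most $D$. A *game* is a continuous function $f:X\times Y\to\mathbb R$ that is convex in $x$ and concave in $y$. It is *$G$-Lipschitz* if it is so in each argument.

In rounds $t=0,\dots,T$, the players choose $x_t\in X$ and $y_t\in Y$ and receive the losses $\ell_t=f(\cdot,y_t)$ and $\ell'_t=-f(x_t,\cdot)$. Round $0$ is a warm-up, so we define
$$\mathrm{Regret}_T=\max_{u\in X}\ \sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big),$$
and $\mathrm{Regret}'_T$ in the same way for the second player. The *duality gap* is $\mathrm{Gap}(x,y)=\max_{Y}f(x,\cdot)-\min_{X}f(\cdot,y)$. By Jensen's inequality, the averages $\bar x,\bar y$ over rounds $1,\dots,T$ satisfy
$$0\le T\,\mathrm{Gap}(\bar x,\bar y)\le \mathrm{Regret}_T+\mathrm{Regret}'_T. \tag{1}$$

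With *full losses*, each player sees its whole loss function. With *$k$ queries*, each player can make $k$ adaptive queries per round to the losses it has received. A query returns the value and a subgradient of norm at most $G$. We identify full losses with $k=\infty$.

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. A game has *coupling* $\omega$ if all its mixed differences satisfy
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\omega\big(\|x-x'\|\,\|y-y'\|\big). \tag{2}$$
Terms that depend on only one player cancel in (2). If $\nabla_xf$ is $L$-Lipschitz in $y$, the game has coupling $Lr$. Every $G$-Lipschitz game has coupling $2G\sqrt r$. By concavity, for all $r\ge0$ and $r_0>0$,
$$\omega(r_0)\min\{1,r/r_0\}\le\omega(r)\le\omega(r_0)(1+r/r_0). \tag{3}$$
Throughout, we write
$$\epsilon_T=\min\left\{\omega(D^2/T),\ GD/\sqrt T\right\}.$$

The Fenchel conjugate of a loss on $X$ is $\ell^\star(z)=\max_{u\in X}\langle z,u\rangle-\ell(u)$. The following classical result is needed only for the term $GD/\sqrt{kT}$ of the lower bound.

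**Theorem 2.1** (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017). *There is a universal $c>0$ such that, for every $n$ and all large enough $d$, the following holds. Any randomized algorithm that makes $n$ first-order queries has expected suboptimality at least $cGD/\sqrt n$ on some convex $G$-Lipschitz function on a ball of diameter $D$ in $\mathbb R^d$.*

## 3 Optimistic Generalized Implicit FTRL

Following Chen and Orabona (2023), we replace the subgradient at $x_t$ with a dual vector $z_t$, whose quality is measured by the slack in the Fenchel-Young inequality.

**Algorithm 1** (Optimistic Generalized Implicit FTRL)

*Require:* $x_0\in X$, accuracy $\eta\ge0$, weights $0\le\lambda_0\le\lambda_1\le\cdots$ chosen online.

Set $w_0=x_0$. For $t=0,\dots,T$:

1. Output $x_t$ and receive $\ell_t$.
2. Find $x_{t+1}\in X$ such that $z_t=\lambda_t(w_t-x_{t+1})$ satisfies $\ell_t(x_{t+1})+\ell_t^\star(z_t)-\langle z_t,x_{t+1}\rangle\le\eta$.
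3. Set $w_{t+1}=(w_t+x_{t+1})/2$.

The condition in step 2 is equivalent to
$$\ell_t(x_{t+1})-\ell_t(u)\le\langle z_t,x_{t+1}-u\rangle+\eta,\qquad\forall u\in X. \tag{4}$$
With full losses, a single proximal step gives $\eta=0$:
$$x_{t+1}\in\operatorname*{argmin}_{x\in X}\ \ell_t(x)+\frac{\lambda_t}2\|x-w_t\|^2.$$

The regret depends on a local version of the temporal variability,
$$\Delta_t=(\ell_t-\ell_{t-1})(x_t)-(\ell_t-\ell_{t-1})(x_{t+1}).$$

**Lemma 3.1.** *For any sequence of continuous convex losses, Algorithm 1 guarantees*
$$\mathrm{Regret}_T\le\lambda_TD^2+2T\eta+\sum_{t=1}^T\left(\Delta_t-\frac23\lambda_{t-1}\|x_{t+1}-x_t\|^2\right).$$

*Proof.* Fix $u\in X$ and $t\ge1$. Using (4) in rounds $t$ and $t-1$,
$$\begin{aligned}
\ell_t(x_t)-\ell_t(u)&=\Delta_t+[\ell_t(x_{t+1})-\ell_t(u)]+[\ell_{t-1}(x_t)-\ell_{t-1}(x_{t+1})]\\
&\le\Delta_t+\langle z_t,x_{t+1}-u\rangle+\langle z_{t-1},x_t-x_{t+1}\rangle+2\eta .
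\end{aligned}$$
Let $v_t=w_t-x_{t+1}$. Then $w_{t+1}=w_t-v_t/2$ and $x_t-x_{t+1}=v_t-v_{t-1}/2$. Hence,
$$\begin{aligned}
\langle z_t,x_{t+1}-u\rangle&=\lambda_t\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)-\tfrac34\lambda_t\|v_t\|^2,\\
\langle z_{t-1},x_t-x_{t+1}\rangle&=\lambda_{t-1}\big(\langle v_{t-1},v_t\rangle-\tfrac12\|v_{t-1}\|^2\big).
\end{aligned}$$
Since $\lambda_t\ge\lambda_{t-1}$, the terms involving $v_t$ and $v_{t-1}$ add up to at most
$$-\lambda_{t-1}\left(\tfrac14\|v_t\|^2+\tfrac12\|v_t-v_{t-1}\|^2\right)\le-\tfrac23\lambda_{t-1}\|x_{t+1}-x_t\|^2 .$$
Here we used $\|a+b\|^2\le\frac32(\|a\|^2+2\|b\|^2)$ with $a=v_t/2$ and $b=(v_t-v_{t-1})/2$. Finally, $w_t\in X$ and $\lambda_t$ is nondecreasing, so the terms involving $w_t$ sum over $t$ to at most $\lambda_TD^2$. ∎

### 3.1 Comparison with Implicit FTRL

Take $\eta=0$ and a constant $\lambda>0$. Then $w_t$ minimizes $\lambda\|x-x_0\|^2+\sum_{i<t}\langle z_i,x\rangle$, so it is the FTRL iterate on the surrogate linear losses. The played point $x_t$ minimizes the same objective plus the hint $\ell_{t-1}$. As in implicit FTRL, $z_t$ is a subgradient of $\ell_t$ at the next played point. Because of this choice, $\Delta_t$ involves only points that are actually played, which is what allows the tuning in the next section.

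## 4 Coupling Bound

Let both players run Algorithm 1. Let $\Delta'_t$ be the analogue of $\Delta_t$ for the second player, and set
$$\gamma_t=|\Delta_t|+|\Delta'_t|,\qquad\lambda_t=\lambda_0+\frac1{D^2}\sum_{i=1}^{t-1}\gamma_i. \tag{5}$$
This rule needs no communication. Indeed, $\lambda_t$ depends only on the values $f(x_i,y_j)$ with $i,j\le t$ and $|i-j|\le2$. The first player reads them as $\ell_j(x_i)$ and the second as $-\ell'_i(y_j)$. Five new values are needed in each round.

**Theorem 4.1.** *Let the game have coupling $\omega$, let both players use (5), and set $B=\lambda_0D^2+2T\eta$. Then*
$$\max\{\mathrm{Regret}_T,\mathrm{Regret}'_T\}\le68\,T\,\omega(D^2/T)+3B,\qquad\mathrm{Gap}(\bar x,\bar y)\le102\,\omega(D^2/T)+4B/T .$$

*Proof.* Let $\epsilon=\omega(D^2/T)$ and $\tau=\epsilon T/D^2$, so that $\omega(r)\le\epsilon+\tau r$ by (3). Define
$$a_t=\|x_{t+1}-x_t\|,\quad b_t=\|y_{t+1}-y_t\|,\quad s_t=a_t^2+b_t^2,\quad\Lambda=\sum_{t=1}^T\gamma_t,\quad S=\sum_{t=1}^T\lambda_{t-1}s_t .$$
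By Lemma 3.1, each regret is at most $B+2\Lambda$, and their sum is at most $2B+3\Lambda-\frac23S$. The sum is nonnegative by (1), so $S\le3B+\frac92\Lambda$.

Both $\Delta_t$ and $\Delta'_t$ are mixed differences of $f$. Therefore,
$$\gamma_t\le\omega(a_tb_{t-1})+\omega(b_ta_{t-1})\le2\epsilon+\frac\tau2(s_t+s_{t-1}).$$
Let $t_0$ be the largest $t\in\{1,\dots,T\}$ with $\lambda_t\le\lambda_0+9\tau$. We split $\Lambda$ into three parts.

- The rounds $t<t_0$ contribute at most $9\tau D^2$ in total.
- Each of the rounds $t_0,t_0+1,t_0+2$ contributes at most $2\epsilon+2\tau D^2$.
- For $t\ge t_0+3$ we have $\lambda_{t-1},\lambda_{t-2}\ge9\tau$, so $\gamma_t\le2\epsilon+(\lambda_{t-1}s_t+\lambda_{t-2}s_{t-1})/18$.

Altogether,
$$\Lambda\le15\tau D^2+2\epsilon T+S/9\le17\epsilon T+B/3+\Lambda/2 .$$
Hence $\Lambda\le34\epsilon T+\frac23B$, and both claims follow. ∎

With full losses we take $\eta=\lambda_0=0$, so $B=0$ and the algorithm needs to know only $D$. A $G$-Lipschitz game with coupling $\omega$ also has coupling $\min\{\omega(r),2G\sqrt r\}$. So the gap is at most $204\,\epsilon_T$, simultaneously for all $T$ and all valid $G$ and $\omega$.

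The same tuning is safe when the opponent deviates.

**Corollary 4.2.** *In a $G$-Lipschitz game, let the first player use (5) with $\eta=\lambda_0=0$. Then $\mathrm{Regret}_T\le34\,GD\sqrt T$ for every sequence $y_0,y_1,\dots$ in $Y$.*

*Proof.* Taking $u=w_t$ in (4) gives $\lambda_t\|v_t\|\le G$. So $a_t\le3G/(2\lambda_{t-1})$ whenever $\lambda_{t-1}>0$. Also, $\gamma_t\le2G(a_t+a_{t-1})$. Split $\Lambda$ as above, with the threshold $\theta=G\sqrt{6T}/D$ in place of $9\tau$. This gives
$$\Lambda\le\theta D^2+12GD+6G^2T/\theta\le17GD\sqrt T.$$
By Lemma 3.1, the regret is at most $2\Lambda$. ∎

## 5 Multi-step Updates

When the proximal step has no closed form, step 2 can be carried out with subgradients. We use conditional gradient steps on the dual problem (Jaggi, 2013; Bach, 2015), and include the short proof.

**Lemma 5.1.** *Let $\ell$ be convex and $G$-Lipschitz on $X$, and let $w\in X$, $\lambda>0$, and $n\ge1$. With $n+1$ queries, one can find $x\in X$ such that $z=\lambda(w-x)$ satisfies*
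$$\ell(x)+\ell^\star(z)-\langle z,x\rangle\le\frac{32G^2}{\lambda(n+1)}.$$

*Proof.* Let $L_u$ be the linearization of $\ell$ returned by a query at $u$, and set $m_1=L_w$. Let $u_j$ minimize $m_j+\frac\lambda2\|\cdot-w\|^2$ over $X$, with minimum value $M_j$. Set
$$m_{j+1}=(1-\alpha_j)m_j+\alpha_jL_{u_j},\qquad\alpha_j=\frac4{j+3},\qquad\eta_j=\ell(u_j)-m_j(u_j).$$
Each $m_j$ is a $G$-Lipschitz affine minorant of $\ell$. By the optimality of $u_j$, for all $u\in X$,
$$\ell(u)\ge m_j(u)\ge\ell(u_j)-\eta_j+\langle\lambda(w-u_j),u-u_j\rangle .$$
So it suffices to return the $u_j$, $j\le n$, with the smallest $\eta_j$, and to bound that value.

Let $E_j=\min_X\big(\ell+\frac\lambda2\|\cdot-w\|^2\big)-M_j$. Then $0\le E_j\le\eta_j$ and $E_1\le G^2/(2\lambda)$. By strong convexity,
$$M_{j+1}\ge M_j+\alpha_j\eta_j+\min_{r\ge0}\left(\tfrac\lambda2r^2-2G\alpha_jr\right)=M_j+\alpha_j\eta_j-2\alpha_j^2G^2/\lambda .$$
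Hence $E_{j+1}\le(1-\frac{\alpha_j}2)E_j-\frac{\alpha_j}2\eta_j+2\alpha_j^2G^2/\lambda$. Multiplying by $(j+2)(j+3)$ gives
$$(j+2)(j+3)E_{j+1}\le(j+1)(j+2)E_j-2(j+2)\eta_j+32G^2/\lambda .$$
Summing over $j\le n$, we get $n(n+5)\min_j\eta_j\le(32n+3)G^2/\lambda$, which implies the claim. ∎

**Corollary 5.2.** *In a $G$-Lipschitz game with coupling $\omega$, two players with $k$ queries per round can each guarantee regret $O(T\epsilon_T+GD\sqrt{T/k})$, without knowing $\omega$.*

*Proof.* For $k<10$, use online subgradient descent. Otherwise, spend five queries on (5) and at least $k/2$ on Lemma 5.1, which gives $\eta=64G^2/(\lambda_0k)$. Choosing $\lambda_0=\frac GD\sqrt{128T/k}$ makes $B\le23\,GD\sqrt{T/k}$ in Theorem 4.1. ∎

## 6 Lower Bound for Full Losses

We now prove the main result. It holds for a single algorithm that controls both players, has unlimited computation, and inspects many losses in each round.

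**Theorem 6.1.** *Let $T,N\ge1$, $G,D>0$, $d\ge2400NT^3$, and let $\omega$ be a modulus. Let*
$$X=Y=V=\{x\in\mathbb R^d:\ x\ge0,\ \|x\|\le D/2\}.$$
*Consider any randomized algorithm that, in each round $t=0,\dots,T$, picks $N$ points of $V$ and receives the functions $f(x,\cdot)$ and $f(\cdot,x)$ for each picked point $x$. Let $(\hat x,\hat y)\in V\times V$ be its output. Then there is a $G$-Lipschitz game with coupling $\omega$ on which*
$$\Pr\left[\mathrm{Gap}(\hat x,\hat y)\ge\frac{\epsilon_T}{480}\right]\ge\frac12 .$$

### 6.1 The Hard Game

Fix $K\ge2$ and $\delta=\frac1{2(K+1)}$. For $p,q\in[0,\infty)^K$, define $P_0=Q_0=1$ and
$$P_j=\min\{P_{j-1},\ p_j+j\delta\},\qquad Q_j=\min\{Q_{j-1},\ q_j+j\delta\}.$$
For $1\le m\le K$, let
$$F_m(p,q)=\sum_{j=0}^{m-1}\big(P_jQ_{j+1}-Q_jP_{j+1}\big)+\phi(P_m,Q_m),\qquad\phi(a,b)=(a-b)\min\{a,b\}. \tag{6}$$
The function $F_m$ depends only on the first $m$ coordinates of $p$ and $q$, and $F_m(q,p)=-F_m(p,q)$. The hard game is $F=F_K$.

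To interpret (6), think of $P_j$ as the probability that the first player names a number that is at least $j$. The sum is then the expected loss in the game where the larger number wins. To name a large number, a player needs a long prefix of large coordinates.

The offsets $j\delta$ mask the coordinates that come after a small one. However, they also leave a small probability of naming $K$, and this alone would expose all the coordinates of the opponent. The tie-breaking term $\phi$ cancels this effect exactly, and it does so without breaking convexity.

**Lemma 6.2.** *The function $F$ has the following properties.*

*(a) It is convex in $p$, concave in $q$, and $2$-Lipschitz in each argument with respect to $\|\cdot\|_\infty$. Moreover, $|F|\le1$.*

*(b) It has coupling $5\min\{1,r\}$.*

*(c) $F(p,\mathbf 1)=(1-P_K)^2$ and $F(\mathbf 1,q)=-(1-Q_K)^2$.*

*Proof.* (a) Collecting the terms in each $P_j$,
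$$F=Q_1-\sum_{j=1}^{K-1}(Q_{j-1}-Q_{j+1})P_j+\big[\phi(P_K,Q_K)-Q_{K-1}P_K\big]. \tag{7}$$
For $a,b\ge0$, we have $\partial_a\phi(a,b)=\min\{2a-b,\,b\}$. This is nondecreasing in $a$ and lies in $[-b,b]$. Since $Q_j$ is nonincreasing in $j$, the right side of (7) is convex and coordinatewise nonincreasing in $(P_1,\dots,P_K)\in[0,\infty)^K$. Each $P_j$ is concave in $p$, so $F$ is convex in $p$.

The absolute values of the partial derivatives of (7) in $P_1,\dots,P_K$ add up to at most
$$\sum_{j=1}^{K-1}(Q_{j-1}-Q_{j+1})+Q_{K-1}+Q_K=Q_0+Q_1\le2,$$
and each $P_j$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Lowering $P_1,\dots,P_K$ to zero in (7) shows that $F\le Q_1\le1$. The remaining claims follow by antisymmetry.

(b) Mixed differences are at most $4$ in absolute value, by (a). It remains to bound them by $5\|\alpha\|\|\beta\|$, where $\alpha=p-p'$ and $\beta=q-q'$. Both the mixed difference and $\|\alpha\|\|\beta\|$ are additive when the segments $[p,p']$ and $[q,q']$ are subdivided. So we may assume that the affine functions $1,\,p_1+\delta,\dots,p_K+K\delta$, indexed by $0,\dots,K$, keep the same order inside the first segment, and likewise for the second segment.

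Let $i(j)$ be the first index that attains the minimum defining $P_j$ inside the segment, and set $\alpha_0=0$. Then $P_j-P'_j=\alpha_{i(j)}$. Since $i(j+1)\in\{i(j),\,j+1\}$, the level sets of $i(\cdot)$ are intervals. In the same way, $Q_j-Q'_j=\beta_{l(j)}$. The mixed difference of the sum in (6) is
$$\sum_{j=0}^K\alpha_{i(j)}\big(\beta_{l(j+1)}-\beta_{l(j-1)}\big)=\alpha^\top A\beta,$$
where the terms with $l(-1)$ and $l(K+1)$ are omitted.

On each level set of $i(\cdot)$, the differences telescope to at most four terms. So the absolute values in each row of $A$ sum to at most $4$. By symmetry the same holds for the columns, and hence the operator norm of $A$ is at most $4$.

Finally, $\partial_a\phi$ is $1$-Lipschitz in $b$. So $\phi$ contributes at most $|P_K-P'_K|\,|Q_K-Q'_K|\le\|\alpha\|\|\beta\|$.

(c) If $q=\mathbf 1$, then every $Q_j$ equals $1$, and $F=1-P_K+(P_K-1)P_K=(1-P_K)^2$. The second identity follows by antisymmetry. ∎

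The next lemma is the key property. One small coordinate of *either* player erases all the later coordinates of *both*.

**Lemma 6.3.** *If $p_m\le\delta$ or $q_m\le\delta$, then $F(p,q)=F_m(p,q)$.*

*Proof.* By antisymmetry, assume $q_m\le\delta$. Then $b=Q_m$ is at most $(m+1)\delta$. For $j>m$ we have $q_j+j\delta\ge b$, so $Q_j=b$. Hence,
$$F(p,q)-F_m(p,q)=b(P_m-P_K)+\phi(P_K,b)-\phi(P_m,b).$$
This is zero if $P_K=P_m$. Otherwise, $P_K=p_j+j\delta$ for some $j>m$, and so $P_m>P_K\ge(m+1)\delta\ge b$. For $a\ge b$ we have $\phi(a,b)=b(a-b)$, so the expression is zero again. ∎

### 6.2 Proof of Theorem 6.1

Set
$$K=2(T+2)\le6T,\qquad h=\frac D{2\sqrt K},\qquad c=\min\left\{\frac{Gh}2,\ \frac{\omega(h^2)}5\right\}.$$
Draw distinct coordinates $\pi(1),\dots,\pi(K)$ uniformly from $\{1,\dots,d\}$. Write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(K)})$, and define
$$f(x,y)=c\,F(x_\pi/h,\ y_\pi/h).$$
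By Lemma 6.2, $f$ is a $G$-Lipschitz game. Its coupling is $5c\min\{1,r/h^2\}$, which is at most $\omega(r)$ by (3). Since $h^2\ge D^2/(24T)$, (3) also gives $c\ge\epsilon_T/120$.

*The algorithm discovers the coordinates slowly.* Fix the random seed of the algorithm. Treat the output as one more round, in which the only picked point is $\hat x$. There are now $T+2$ rounds.

Call a coordinate *heavy* in a round if it is at least $\delta h$ for some point picked in that round, and *light* otherwise. Points of $V$ have squared norm at most $Kh^2$. So the number of heavy coordinates in a round is at most
$$NK/\delta^2=4NK(K+1)^2\le1176NT^3\le(d-K)/2 .$$

Reveal $\pi(1),\pi(2),\dots$ one at a time, and end the current round as soon as the revealed coordinate $\pi(m)$ is light. By Lemma 6.3, all the functions returned in that round are unchanged if $F$ is replaced by $F_m$. So they are determined by $\pi(1),\dots,\pi(m)$, and the same is true of the points picked in the next round.

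Given the coordinates revealed so far, the next one is uniform among at least $d-K$ candidates. Therefore, it ends the current round with conditional probability at least $1/2$. A binomial variable with parameters $2(T+2)$ and $1/2$ is at least $T+2$ with probability at least $1/2$. Hence, with probability at least $1/2$, all $T+2$ rounds end within the $K$ available coordinates. On this event, $\hat x_{\pi(m)}<\delta h$ for some $m\le K$.

*One missed coordinate forces a large gap.* On the same event, the vector $p=\hat x_\pi/h$ has $P_K\le(m+1)\delta\le1/2$. Let $x^\star$ equal $h$ on the coordinates $\pi(1),\dots,\pi(K)$ and $0$ elsewhere. It belongs to $V$, so Lemma 6.2(c) gives
$$\mathrm{Gap}(\hat x,\hat y)\ge f(\hat x,x^\star)-f(x^\star,\hat y)\ge\frac c4\ge\frac{\epsilon_T}{480}.$$

For each seed, this holds with probability at least $1/2$ over $\pi$. By averaging, for some fixed $\pi$ it holds with probability at least $1/2$ over the seed. ∎

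### 6.3 Consequences

Theorem 6.1 applies to implicit FTRL and implicit mirror descent with any regularizer. It also applies to FTRL with full losses, fictitious play, and double oracle methods. Together with the upper bounds, it gives the complete trade-off between rounds and queries.

**Corollary 6.4.** *Fix $T\ge1$, $k\in\{1,2,\dots,\infty\}$, $G$, $D$, and $\omega$. In the worst case over the dimension and the sets $X,Y$, the minimax expected duality gap for $G$-Lipschitz games with coupling $\omega$ is*
$$\Theta\left(\epsilon_T+\frac{GD}{\sqrt{kT}}\right),$$
*with universal constants. The minimax value of $\mathbb E\max\{\mathrm{Regret}_T,\mathrm{Regret}'_T\}$ is of order $T$ times this quantity. In particular, with full losses and no assumption on the coupling, it is $\Theta(GD\sqrt T)$.*

*Proof.* The upper bounds are Theorem 4.1 and Corollary 5.2. Theorem 6.1 with $N=2$ gives the lower bound $\Omega(\epsilon_T)$, because queries can be answered from the full losses. For finite $k$, apply Theorem 2.1 to the games $f(x,y)=\ell(x)$. They have zero coupling, and the two players together make $O(kT)$ queries to $\ell$. Inequality (1) transfers the bounds between gap and regret. For the last claim, take $\omega(r)=2G\sqrt r$. ∎

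Strong convexity does not restore fast convergence.

**Corollary 6.5.** *For $2G$-Lipschitz games that are $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, the minimax expected gap with full losses is $\Omega(G^2/(\mu T))$.*

*Proof.* Apply Theorem 6.1 with $\omega(r)=2G\sqrt r$ and $D=G/(240\mu\sqrt T)$, and add the known term $\frac\mu2(\|x\|^2-\|y\|^2)$ to the game. This reveals no information and keeps the game $2G$-Lipschitz. It lowers the gap by at most $\mu D^2/4$, which is half of $GD/(480\sqrt T)$. ∎

If only the coupling is restricted, the lower bound also holds on the whole ball.

**Corollary 6.6.** *Let $X=Y$ be the ball of radius $D/2$ centered at the origin, with $d\ge4800T^3$. For games with coupling $\omega$, the minimax expected gap with full losses is $\Theta(\omega(D^2/T))$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, take $G$ large enough that $\epsilon_T=\omega(D^2/T)$. Write $x=x_+-x_-$ for the positive and negative parts, and extend a $G$-Lipschitz game $f$ on $V\times V$ by
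$$\tilde f(x,y)=f(x_+,y_+)+G\|x_-\|_1-G\|y_-\|_1 .$$
For $u\in V$ we have $\|x-u\|_1=\|x_-\|_1+\|x_+-u\|_1$. Therefore,
$$f(x_+,y_+)+G\|x_-\|_1=\min_{u\in V}\ f(u,y_+)+G\|x-u\|_1,$$
which is convex in $x$. Concavity in $y$ follows in the same way.

The map $x\mapsto x_+$ is nonexpansive, so $\tilde f$ has the same coupling as $f$. Each loss of $\tilde f$ can be computed from one loss of $f$. The gap of $(\hat x,\hat y)$ in $\tilde f$ is at least the gap of $(\hat x_+,\hat y_+)$ in $f$. So Theorem 6.1 applies. ∎

## 7 Conclusion and Future Work

We have determined the dimension-free minimax rate for learning in convex-concave games, for every amount of first-order access to the losses, from one subgradient to the entire function. With full losses, the rate is governed by the coupling at distance $D/\sqrt T$, and one proximal step per round attains it. For general Lipschitz games, it is the rate of subgradient descent.

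Two questions remain open. First, our lower bound uses dimension of order $T^3$, and we do not know the optimal rate in lower dimension. Second, Lemma 6.3 relies on the nonnegativity of the coordinates, and the extension in Corollary 6.6 has a Lipschitz constant that grows with $d$. We do not know whether full losses can beat $GD/\sqrt T$ when both sets are entire Euclidean balls.
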